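\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\BR}{\mathrm{BR}}
\newcommand{\tail}{\mathrm{tail}}
\newcommand{\eps}{\epsilon}

\title{Learning with Best Responses:\\
The $\sqrt{dT}$ Barrier for Query-Efficient Learners}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Daskalakis and Syrgkanis showed that a learner with a best-response oracle can guarantee regret
$2\sqrt{dT}$ over $T$ rounds against an adversary with $d$ possible states. A learner that can
enumerate its $N$ actions guarantees $O(\sqrt{T\log N})$. One may therefore hope to improve their
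bound when $\log N$ is much smaller than $d$, and in binary classification this has been done.

We show that in general it cannot be done. For every learner that accesses the game through
$\mathrm{poly}(d)$ best-response and payoff queries, and every $d\le T\le\mathrm{poly}(d)$, there is
a game with $0/1$ payoffs and $\log N=d^{o(1)}$ in which its regret is $\Omega(\sqrt{dT})$. When some
action wins every round, we also find the leading constant: over a sufficiently long polynomial
horizon, the optimal expected number of lost rounds for such learners is $(1/e\pm o(1))d$, even if
$\log N=\mathrm{polylog}(d)$. It follows that an oracle accepting negative weights is polynomially
more useful than one accepting only distributions. Up to polylogarithmic factors, the regret lower
bound extends to submodular bidders in simultaneous second price auctions, provided that their
bidding oracle accepts only the $d$ price vectors that can occur.
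\end{abstract}

\section{Introduction}

A basic goal of online learning is to turn an algorithm that optimizes against a known environment
into one that performs well against an adversarial one. In games and auctions the natural offline
primitive is a \emph{best-response oracle}, which returns an optimal action against a given
distribution over the moves of the opponents. How good a learner can be built from it?

Consider a learner with $N$ actions and payoffs in $[0,1]$, facing an adversary that picks one of $d$
states in each of $T$ rounds. In their study of learning in auctions, Daskalakis and
Syrgkanis~\cite[Appendix F]{DS16} add a random number of fake occurrences of each state to the history
and best respond to the result. With one oracle call per round this gives cumulative regret at most
$2\sqrt{dT}$, whatever $N$ is.

A standard coin-tossing example shows that this is optimal when $N=2^{\Omega(d)}$. For smaller $N$ the
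statistical obstacle disappears, since Hedge~\cite{FS97} has regret $O(\sqrt{T\log N})$, although it
must track every action. There has also been progress with oracles. For binary classification,
Haghtalab, Han, Shetty and Yang~\cite{HHSY22} improve the bound of~\cite{DS16} to
$O((d\log N)^{1/4}\sqrt T)$. Lower bounds for classification, such as those
of~\cite{HHSY22,Wu26}, can therefore never reach $\sqrt{dT}$ when $\log N\ll d$. This leaves open
whether general games admit a similar improvement, perhaps with many oracle calls per round.

Our first result is that they do not. Let $Q$ be the learner's total number of queries, each of which
asks for a best response or for all the payoffs of one action. Call $(d,T,Q,N)$ \emph{admissible} if
\begin{equation}\label{eq:adm}
d\ge3,\qquad \max\{d,T\}\le Q,\qquad \ln N\ge 10^9\ln^7 Q .
\end{equation}
Some condition of the last kind is needed, because $N$ queries suffice to run Hedge. Put
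\[
\gamma=\min\left\{1,\frac{(\ln\ln N)^2}{\ln d}\right\}\ \ge\ \frac1{\ln d}.
\]
Throughout, $c$ and $C$ denote positive absolute constants.

\begin{theorem}\label{thm:regret}
Let $(d,T,Q,N)$ be admissible. For every randomized learner making at most $Q$ queries, there is a
game with $N$ actions, $d$ states and payoffs in $\{0,1\}$, and a fixed sequence of $T$ states, on
which its expected regret is at least $c\min\{\gamma T,\sqrt{\gamma dT}\}$.
\end{theorem}

Take $N=\lceil\exp(e^{\sqrt{\ln d}})\rceil$ with $d$ large. Then $\gamma=1$, and $Q$ may be any
polynomial or quasi-polynomial in $d$. The algorithm of~\cite{DS16} is thus optimal up to an absolute
constant, in games where Hedge has regret $d^{o(1)}\sqrt T$. For every admissible $N$ and
$T\ge d\ln d$, it is optimal up to a factor $O(\sqrt{\log d})$.

When some action wins every round, we remove the factor $\gamma$ and obtain the leading constant.

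\begin{theorem}\label{thm:mistakes}
Consider games with payoffs in $\{0,1\}$ and sequences on which some action never loses.
\begin{enumerate}
\item[(a)] A learner making $O(d^5)$ queries loses at most $d/e+1$ rounds in expectation, for all $N$
and $T$.
\item[(b)] If $(d,T,Q,N)$ is admissible and $T\ge Cd\ln^2d$, then every learner making at most $Q$
queries loses at least $d/e-Cd/\ln d$ rounds in expectation on some such game and sequence.
\end{enumerate}
\end{theorem}

Without a query budget, one loses at most $\ln N$ rounds in expectation by playing a uniformly random
action among those that have not yet lost. With a polynomial budget, games with
$\log N=\mathrm{polylog}(d)$ are asymptotically as hard as arbitrary games.

The difficulty in proving these bounds is that the state space is small and public. The learner can
ask about every state, and about every small set of states, long before they occur. Both lower bounds
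follow from one transfer theorem (Theorem~\ref{thm:transfer}), which is proved in three steps.
\begin{enumerate}
\item Split the states into small blocks and present a hard problem on each block in turn. The usual
example has an action for every combination of choices in all blocks. We keep only the actions that
are optimal on past blocks, make an arbitrary choice on the current block, and never lose on future
blocks. There are few of these, and no distribution makes a later action better than all earlier
ones. The flaw is that the learner can keep playing an early action.
\item We retire old actions by adding $o(d)$ \emph{anchor} states on which they lose. This must not
give any query a reason to prefer a future action. Each action loses on a random set of anchors,
apart from a few exceptions of its choice, and these sets grow slowly with time. The exceptions
absorb the heavy coordinates of a query, and concentration handles the light ones
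(Lemma~\ref{lem:screen}).
\item One such sequence of growing sets is too short. We restart the construction recursively inside
random subsets of the anchors. Since weights are nonnegative, the losses inside a future subset can
be ignored in the comparison, so the error terms of different levels do not accumulate.
\end{enumerate}

\subsection{Negative Weights and Online Bidding}

In classification, flipping a label has the effect of negating a weight. If negative weights are
allowed, regret $2(d\ln N)^{1/4}\sqrt T$ is attainable in every game; we recall the argument in
Section~\ref{sec:signed}. Theorem~\ref{thm:regret} shows that this rate depends on the negative
weights. For $\log N=d^{o(1)}$ as above, they reduce the dependence on the number of states from
$d^{1/2}$ to at most $d^{1/4+o(1)}$.

Daskalakis and Syrgkanis apply their algorithm to simultaneous second price auctions (SiSPAs) in which
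the highest competing bids form one of $d$ known \emph{threshold vectors}. They obtain regret
$2H\sqrt{dT}$ for valuations bounded by $H$. Our games embed into such auctions.

\begin{corollary}\label{cor:auction}
Let $d$ be sufficiently large and $d\ln d\le T\le Q$. There is a SiSPA with $m=O(\ln^7Q)$ items and
$d$ threshold vectors with the following property. Suppose a bidder accesses its valuation through at
most $Q$ value, demand, XOS and optimal-bidding queries, the last being restricted to distributions
over these $d$ vectors. Then for some monotone submodular valuation bounded by $m^2$, some valid
oracles for it and some sequence of thresholds, its expected regret is at least $c\sqrt{dT/\ln d}$.
\end{corollary}

In these auctions the no-envy algorithm of~\cite{DS16} has cumulative envy
$\mathrm{polylog}(Q)\sqrt T$. The restriction on the bidding oracle matters: Dud\'ik et
al.~\cite{DHL17} obtain regret polynomial in the number of items and bid levels by querying
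artificial threshold vectors. Corollary~\ref{cor:auction} shows that a bidder who does not do so
gains at most $\mathrm{polylog}(Q)$ factors over~\cite{DS16} in the worst case.

\section{Preliminaries}

\paragraph{Online learning problem.}
A game has actions $[N]$, states $[d]$ and payoffs $u(a,\theta)\in\{0,1\}$. We describe action $a$ by
its \emph{loss set} $L_a=\{\theta:u(a,\theta)=0\}$. A sequence $\theta^1,\dots,\theta^T$ is fixed in
advance. In round $t$ the learner chooses $a^t\in[N]$ and then observes $\theta^t$ and $L_{a^t}$. It
\emph{loses} the round if $\theta^t\in L_{a^t}$. Its expected regret is
\[
\max_{a}\sum_{t=1}^Tu(a,\theta^t)-\E\sum_{t=1}^Tu(a^t,\theta^t).
\]
For a vector $w$ and a set $S$ we write $w(S)=\sum_{j\in S}w_j$.

\begin{defn}[Queries]
A \emph{best-response query} specifies $w\in\R_+^d$ and receives an action $\BR(w)$ minimizing
$w(L_a)$. Ties are broken by a fixed order that is part of the game. An \emph{evaluation query}
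specifies $a\in[N]$ and receives $L_a$.
\end{defn}

The learner knows $d$, $N$ and $T$, has no other access to the game, and is not charged for
computation. This is the black-box model of~\cite{HK16}, with whole payoff vectors returned at unit
cost. The oracle of~\cite{DS16} takes a finite sequence of states, which is the case of integer $w$.

\paragraph{Concentration.}
Let $Z$ be the sum of a uniformly random sample of fixed size, drawn without replacement from a list
of numbers in $[0,\tau]$. For $0<\eps<1$,
\begin{equation}\label{eq:chernoff}
\Pr[Z<(1-\eps)\E Z]\le\exp\left(-\eps^2\,\E Z/(2\tau)\right).
\end{equation}
This is the Chernoff bound. It applies because sampling without replacement does not increase the
moment generating function~\cite[Theorem 4]{Hoe63}.

\section{Hardness of Learning with Best Responses}\label{sec:hard}

We show that many independent copies of a small learning problem can be packed into a game with few
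actions.

\begin{defn}[Gadget]
A \emph{gadget} on $b$ states is a nonempty family $Y$ of subsets of $[b]$ together with a random
sequence $x_1,x_2,\ldots\in[b]$. Its \emph{unavoidable loss} at step $r$ is the random variable
\[
\beta_r=\min_{y\in Y}\Pr[x_r\in y\mid x_1,\dots,x_{r-1}].
\]
\end{defn}

\begin{theorem}[Transfer theorem]\label{thm:transfer}
For admissible $(d,T,Q,N)$ there are integers $M\ge1$ and $b\ge\max\{2,\ln d\}$, and a number
$\rho\in[10^{-4}\gamma,1]$, such that $\max\{1/2,\,1-2/\ln d\}\,d\le Mb\le d$ and the following holds.

Fix a gadget on $b$ states and nonnegative integers $T_1,\dots,T_M$ with sum $T$. Let
$x^1,\dots,x^M$ be copies of its sequence and let $n_i\sim\mathrm{Bin}(T_i,\rho)$, all independent.
From these and further randomness one can build a game with $N$ actions and $d$ states, and a
sequence of $T$ states, such that:
\begin{enumerate}
\item[(i)] some action always loses exactly $\sum_i\min_{y\in Y}|\{r\le n_i:x^i_r\in y\}|$ rounds;
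\item[(ii)] every learner making at most $Q$ queries loses at least
$\E\sum_i\sum_{r\le n_i}\beta^i_r-\rho/100$ rounds in expectation.
\end{enumerate}
\end{theorem}

This section gives the construction. The remaining proofs are in Appendix~\ref{app:hard}.

\subsection{Screening Off a Larger Random Set}

For $w\ge0$ and an integer $\kappa$, let
\[
\tail_\kappa(w,P)=\min_{|F|\le\kappa}w(P\setminus F)
\]
be the weight of $P$ without its $\kappa$ heaviest elements. Call a family $\cP$ of $\ell$-subsets of
$U$ \emph{balanced} if it supports a distribution with $\Pr[j\in P]=p$ and $\Pr[j,j'\in P]\le p^2$ for
all distinct $j,j'\in U$, where $p=\ell/|U|$. The family of all $\ell$-subsets is balanced. By
Carath\'eodory's theorem, so is some subfamily of size at most $\binom{|U|+1}{2}+1$. This is at most
$d^2$ when $|U|\le d$.

\begin{lemma}[Screening lemma]\label{lem:screen}
Let $0<\eps\le1/6$ and let $\kappa\ge2/\eps^3$ be an integer. Let $\cP$ be a balanced family of
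$\ell$-subsets of $U$, where $\ell\ge1$, and let $(1+3\eps)\ell\le\ell'\le|U|$. For every
$w\in\R_+^U$, a uniformly random $\ell'$-subset $P'$ of $U$ satisfies
\[
\tail_\kappa(w,P')\ \ge\ \min_{P\in\cP}\tail_\kappa(w,P)
\]
with probability at least $1-e^{-\eps^2\kappa/2}$.
\end{lemma}

The weights may depend arbitrarily on $\cP$, and the inequality has no error term. These two features
let us answer exact best-response queries from a learner who already knows $\cP$.

\subsection{The Hard Game}

\paragraph{Parameters.}
Set
\[
B=\lfloor(10^{-4}\ln N)^{1/7}\rfloor,\qquad \eps=\frac1{6B},\qquad \kappa=1000B^3,\qquad s=8B\kappa .
\]
By \eqref{eq:adm}, $B\ge\max\{5,\ln Q\}$. If $d<sB^2$ then $N\ge2^d$, and Theorem~\ref{thm:transfer}
holds with $M=1$, $b=d$ and $\rho=1$: use the gadget itself, repeating actions as needed. So assume
$d\ge sB^2$. Let $D\ge1$ be the largest integer with $sB^{D+1}\le d$, and set
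\[
g=\left\lfloor\frac B2\min\Big\{1,\frac{\ln^2B}{\ln d}\Big\}\right\rfloor,\qquad
R=B-g,\qquad M=R^D,\qquad q=\frac g{2B},\qquad \rho=\frac q4 .
\]
Since $B\ge\ln d$ and $\ln^2B\ge2$, we have $1\le g\le B/2$. Reserve a set $X$ of $sB^D$ states, the
\emph{anchors}. From the rest take $M$ disjoint \emph{blocks} of size $b=\lfloor(d-|X|)/M\rfloor$,
each identified with $[b]$. Leftover states never occur.

\paragraph{A random tree of anchors.}
Take the complete $R$-ary tree of depth $D$. Write $\mu1,\dots,\mu R$ for the children of a node
$\mu$, and number the leaves $1,\dots,M$ from left to right. The root has \emph{support} $X$. Visit
the other nodes in depth-first preorder. At the node $\mu k$, put $\sigma=|S_\mu|/B$ and
$U_{\mu0}=S_\mu$, and use fresh randomness to do the following.
\begin{enumerate}
\item Choose the support $S_{\mu k}$ as a uniformly random $\sigma$-subset of $U_{\mu(k-1)}$. Let
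$U_{\mu k}=U_{\mu(k-1)}\setminus S_{\mu k}$.
\item Put $\ell_k=q\sigma(B+k)$. Take a fixed balanced family of at most $d^2$ subsets of
$[(B-k)\sigma]$, each of size $\ell_k$. Let $\cP_{\mu k}$ be its image under a uniformly random
bijection onto $U_{\mu k}$.
\end{enumerate}
The number $\ell_k$ is an integer because $2B$ divides $\sigma$. Moreover,
\begin{equation}\label{eq:sizes}
q|U_{\mu k}|\le\ell_k\le g\sigma\le|U_{\mu k}|,\qquad
\ell_{k+1}\ge(1+3\eps)\ell_k\quad(k<R).
\end{equation}
The leaf supports $S_1,\dots,S_M$ are disjoint and have size $s$. An anchor outside all of them is
\emph{discarded}. Equivalently, it lies in $U_{\mu R}$ for some $\mu$.

\paragraph{The sequence.}
Phase $i$ lasts $T_i$ rounds. In each of them, independently with probability $\rho$, the state is
the next unused term of $x^i$, placed in block $i$. Otherwise it is a uniformly random element of
$S_i$. Thus $n_i\sim\mathrm{Bin}(T_i,\rho)$ terms are used. Let $y_i\in Y$ minimize
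$|\{r\le n_i:x^i_r\in y\}|$, with ties broken in a fixed way.

\paragraph{The actions.}
A \emph{stage-$i$ set} is a union of the following disjoint parts.
\begin{enumerate}
\item All discarded anchors in the supports of left siblings of nodes on the path to leaf $i$.
\item For each non-root node $\nu$ on that path, a set $P\setminus F$ with $P\in\cP_\nu$ and
$|F|\le\kappa$.
\item The set $y_j$ in block $j$ for each $j<i$, and any one set $y\in Y$ in block $i$.
\end{enumerate}
The stage-$i$ sets are determined by the tree up to leaf $i$ and by the states of the phases before
$i$. In particular they do not depend on $y_i$.

List all stage-$1$ sets, then all stage-$2$ sets, and so on, in a canonical order within each stage.
The list has at most $N_0=M2^b(d^2(d+1)^\kappa)^D$ entries. Extend it to length $N$ with copies of
$[d]$. Draw an independent uniformly random permutation $\iota$ of $[N]$, and give action $\iota(j)$
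the $j$th entry as its loss set. The oracle breaks ties in favor of the earliest entry.

\paragraph{Later stages stay hidden.}
Let $V_i(w)$ be the least weight of a stage-$i$ set, and let
$\phi_\nu(w)=\min_{P\in\cP_\nu}\tail_\kappa(w,P)$.

\begin{lemma}[Consecutive stages]\label{lem:stages}
Suppose the paths to leaves $i$ and $i+1$ separate at $\mu$, entering $\mu k$ and $\mu(k+1)$. Then
for every $w\ge0$,
\[
V_{i+1}(w)-V_i(w)\ \ge\ \phi_{\mu(k+1)}(w)-\phi_{\mu k}(w).
\]
\end{lemma}

\begin{proof}
The parts of a set are disjoint and are chosen separately, so we compare them region by region. The
two stages have the same options on $X\setminus S_\mu$ and on $S_{\mu1},\dots,S_{\mu(k-1)}$.

On $S_{\mu k}$, a stage-$(i+1)$ set contains all discarded anchors. A stage-$i$ set contains only
discarded anchors there, because below $\mu k$ the path to leaf $i$ always takes the last child.

On the blocks, stage $i+1$ must use $y_i$ where stage $i$ has a free choice, and it must also use a
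set in block $i+1$. Since $w\ge0$, stage $i+1$ pays at least as much as stage $i$ on every region so
far. The remaining region is $U_{\mu k}$. There stage $i$ pays $\phi_{\mu k}(w)$, and stage $i+1$
pays at least $\phi_{\mu(k+1)}(w)$.
\end{proof}

By Lemmas~\ref{lem:screen} and~\ref{lem:stages}, a query made in phase $i$ is answered from stages
$1,\dots,i$ with high probability. An action of stage $i$ incurs the unavoidable loss of the gadget,
and an older action loses at least as much on the anchors in $S_i$. Appendix~\ref{app:transfer} turns
this into a proof of Theorem~\ref{thm:transfer}.

\section{Regret and Mistake Bounds}\label{sec:bounds}

In both lower bounds we apply Theorem~\ref{thm:transfer} with phase lengths that differ by at most
one. A bound in expectation over the random game and sequence then holds for some fixed game and
sequence, by averaging.

\subsection{Regret}

\begin{proof}[Proof of Theorem~\ref{thm:regret}]
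Form $k=\lfloor b/2\rfloor$ disjoint pairs in $[b]$. Let $Y$ consist of the sets that take exactly one
element from each pair. Let the $x_r$ be independent and uniform on the $2k$ paired elements. Then
$\beta_r=1/2$.

For a given pair in phase $i$, let $Z$ be the difference between the numbers of occurrences of its
two elements. The best set in $Y$ loses $n_i/2-\frac12\sum_{\text{pairs}}|Z|$ rounds. The variable
$Z$ is a sum of $T_i$ independent symmetric variables with values in $\{0,\pm1\}$. With
$\lambda=\rho T_i/k$, we have $\E Z^2=\lambda$ and $\E Z^4\le\lambda+3\lambda^2$. H\"older's
inequality gives
\[
\E|Z|\ge\frac{(\E Z^2)^{3/2}}{(\E Z^4)^{1/2}}\ge\frac{\lambda}{\sqrt{1+3\lambda}}
\]
when $\lambda>0$, and the resulting bound is trivial when $\lambda=0$. Since $T_i\le T/M+1$ and
$Mk\ge Mb/3\ge d/6$, we have $\lambda\le1+6\rho T/d$. Summing over pairs and phases, the expected
regret is at least
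\[
\frac{\rho T}{2\sqrt{4+18\rho T/d}}-\frac\rho{100}
\ \ge\ \Big(\frac1{10}-\frac1{100}\Big)\min\{\rho T,\sqrt{\rho dT}\}.
\]
The theorem follows from $\rho\ge10^{-4}\gamma$.
\end{proof}

\subsection{Mistakes}

\begin{proof}[Proof of Theorem~\ref{thm:mistakes}(b)]
Let $z=\lceil b/e\rceil<b$, and let $Y$ consist of all $z$-subsets of $[b]$. Draw $y^*\in Y$
uniformly, and then draw the $x_r$ independently and uniformly from $[b]\setminus y^*$. By
Theorem~\ref{thm:transfer}(i), some action never loses.

Suppose that $j$ distinct elements have appeared before step $r$. Each of them comes next with
probability $1/(b-z)$. Each unseen element comes next with probability
$\frac{b-z-j}{(b-z)(b-j)}$, which is no larger. Therefore
\[
\beta_r\ \ge\ \frac{z}{b-j}\,\Pr[x_r\text{ is new}\mid x_1,\dots,x_{r-1}].
\]
If $J_i$ is the number of distinct elements of block $i$ that occur in phase $i$, it follows that
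\[
\E\sum_{r\le n_i}\beta_r^i\ \ge\ \E\sum_{j=0}^{J_i-1}\frac z{b-j}.
\]
We have $T\ge Cd\ln^2d$, $M\le d/b$ and $\rho\ge10^{-4}/\ln d$. For $C$ large enough these give
$\rho T_i\ge2b\ln b$. Hence $J_i=b-z$ with probability at least $1-be^{-\rho T_i/b}\ge1-1/b$. In that
case the last sum is at least
\[
z\ln\frac{b+1}{z+1}\ \ge\ \frac be\ln\frac{b}{b/e+2}\ \ge\ \frac be-2 .
\]
Each phase thus contributes at least $b/e-3$. The learner loses at least
$Mb/e-3M-1\ge d/e-Cd/\ln d$ rounds in expectation.
\end{proof}

The matching learner maximizes a concave potential. The potential is nondecreasing, so its gradients
are legal best-response queries. Define
\[
f(x)=\begin{cases}-(1-x)\ln(1-x),&0\le x\le1-1/e,\\ 1/e,&1-1/e\le x\le1.\end{cases}
\]
This function is concave, $0\le f\le1/e$, $0\le f'\le1$, and $f'$ is $e$-Lipschitz. It also satisfies
\begin{equation}\label{eq:ode}
f(x)+(1-x)f'(x)\ge1-x ,
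\end{equation}
with equality on the first interval.

\begin{proof}[Proof of Theorem~\ref{thm:mistakes}(a)]
Let $S$ be the set of states seen so far. Let $K_S$ be the convex hull of the payoff vectors of the
actions that win on all of $S$. It is nonempty by assumption. Put $F_S(x)=\sum_{j\notin S}f(x_j)$ and
$\Phi(S)=\max_{K_S}F_S$. The learner plays a mixture of actions whose mean $x\in K_S$ satisfies
\begin{equation}\label{eq:gap}
\langle\nabla F_S(x),x'-x\rangle\le1/d\qquad\text{for all }x'\in K_S .
\end{equation}

Such a mixture can be found by the Frank--Wolfe method~\cite{FW56}. To maximize a linear function
with coefficients in $[0,1]$ over $K_S$, query these coefficients with the weights on $S$ raised to
$d+1$, and evaluate the answer. If the maximizer $x'$ violates \eqref{eq:gap}, replace $x$ by
$x+\eta(x'-x)$ with $\eta=1/(ed^2)$. This raises $F_S$ by at least $\eta/d-e\eta^2d/2=1/(2ed^3)$.
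Since $0\le F_S\le d/e$, there are at most $2d^4$ steps. The mixture is recomputed only when $S$
grows, so $O(d^5)$ queries suffice.

A state in $S$ causes no loss. A new state $j$ causes a loss with probability $1-x_j$. Let $x'$
attain $\Phi(S\cup\{j\})$, so that $x'\in K_S$ and $x'_j=1$. By concavity, \eqref{eq:gap} and
\eqref{eq:ode},
\begin{align*}
\Phi(S\cup\{j\})&\le\sum_{k\notin S\cup\{j\}}\big(f(x_k)+f'(x_k)(x'_k-x_k)\big)\\
&\le F_S(x)-f(x_j)-f'(x_j)(1-x_j)+\frac1d\ \le\ \Phi(S)-(1-x_j)+\frac1d .
\end{align*}
Summing over the at most $d$ new states bounds the expected loss by $\Phi(\emptyset)+1\le d/e+1$.
\end{proof}

\subsection{Comparison with Negative Weights}\label{sec:signed}

For completeness we recall the standard perturbed-leader bound; compare~\cite{KV05,SKS16,HHSY22}.
Suppose the oracle accepts every $w\in\R^d$. Draw $\xi\sim\mathcal N(0,\sigma^2I_d)$, and in each
round best respond to $\xi$ plus the vector of state counts. If the counts included the current
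round, the be-the-leader inequality would bound the expected regret by
$\E\max_a\langle\xi,u(a,\cdot)\rangle\le\sigma\sqrt{2d\ln N}$. Omitting the current round changes the
law of the query by at most $1/(\sigma\sqrt{2\pi})$ in total variation. So the regret is at most
$\sigma\sqrt{2d\ln N}+T/(\sigma\sqrt{2\pi})$. For the best $\sigma$ this is at most
$2(d\ln N)^{1/4}\sqrt T$.

\section{Application to Online Bidding}\label{sec:auction}

In a SiSPA, a bidder wins the items on which its bid strictly exceeds the threshold, and pays the
thresholds of those items. Its utility is its value $v(S)$ for the set won, less the payment. A value
query returns $v(S)$. A demand query returns a set maximizing value minus given item prices. An XOS
query for $S$ returns a nonnegative additive function that is at most $v$ everywhere and equals $v$
on $S$. An optimal-bidding query returns a best bid vector against a distribution of thresholds.

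To prove Corollary~\ref{cor:auction}, we arrange the items in pairs, so that a choice of one item
from each pair spells a binary string. The bid determines the first part of the string, which names
an action. The thresholds determine the second part, which names a state. The valuation is a strictly
concave function of $|S|$ plus the corresponding payoff. Demand queries need more care, since their
prices are unrestricted. We scatter copies of the best responses to single states among the names, so
that a demand query only has to inspect the few cheapest names. The proof is in
Appendix~\ref{app:auction}.

\section{Further Related Work}

Hazan and Koren~\cite{HK16} showed that online learning with best-response and value oracles needs
$\tilde\Omega(\sqrt N)$ time in general. Their construction was adapted to smoothed and small-domain
learning in~\cite{BDGR22,HHSY22}. For classes of constant VC dimension on $d$ points, it gives regret
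$\Omega(\min\{T,d^{1/4}\sqrt T\})$ for proper learners whose total running time is $o(\sqrt d)$.
Attias, Hanneke and Ramaswami~\cite{AHR25} allow any finite number of queries, but use an infinite
domain. In these results the learner cannot inspect the whole state space.

Closest to our query regime is the work of Wu~\cite{Wu26} on realizable transductive classification,
with an oracle that accepts arbitrary real weights. For $N=2^{\lfloor T^\beta\rfloor}$ hypotheses on
$T$ known points, it shows that the optimal mistake bound with polynomially many queries is
$\Theta_\beta(\sqrt{T\log N})$. Our learner has the weaker oracle of~\cite{DS16} and commits to an
action before seeing the state, and its mistake bound is linear in the number of states. Luo,
Senapati and Sharan~\cite{LSS24} showed that the algorithm of~\cite{DS16} is optimal for multiclass
U-calibration. That lower bound is statistical and places no limit on the number of actions.

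We borrow several ideas. A chain of actions that the oracle discloses only gradually appears
in~\cite{HK16}, and goes back to the resisting oracles of~\cite{NY83}. Defining the comparator by
majority votes over coin tosses follows~\cite{BPS09}. The potential in
Theorem~\ref{thm:mistakes}(a) is in the spirit of the tradeoff functions of online
matching~\cite{MSVV07}. The new ingredients are the screening lemma and its recursive use.

Our lower bounds concern black-box access. They do not exclude better algorithms for explicitly
described games, such as the security games treated in~\cite{DS16}. We also leave open whether the
factor $\gamma$ in Theorem~\ref{thm:regret} is necessary when $\ln\ln N=o(\sqrt{\ln d})$.

\appendix

\section{Omitted Proofs from Section~\ref{sec:hard}}\label{app:hard}

\subsection{Proof of Lemma~\ref{lem:screen}}

Put $p=\ell/|U|$, $p'=\ell'/|U|$ and $k=\lfloor\kappa/((1+\eps)p)\rfloor$. Let $F_0$ consist of the
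$\min\{k,|U|\}$ heaviest elements of $U$, and let $\Gamma=w(U\setminus F_0)$. We compare both sides of
the claimed inequality with $(1+\eps)p\Gamma$.

\paragraph{Upper bound.}
Draw $P$ from the distribution that makes $\cP$ balanced. The mean of $|P\cap F_0|$ is at most
$\kappa/(1+\eps)$, and its variance is at most its mean. The inequalities of Chebyshev and Markov give
\[
\Pr[|P\cap F_0|>\kappa]\le\frac{1+\eps}{\eps^2\kappa}<\frac\eps{1+\eps},\qquad
\Pr[w(P\setminus F_0)>(1+\eps)p\Gamma]\le\frac1{1+\eps}.
\]
So some $P\in\cP$ avoids both events. Deleting $P\cap F_0$ shows that
$\tail_\kappa(w,P)\le(1+\eps)p\Gamma$. If $\Gamma=0$, this proves the lemma.

\paragraph{Lower bound.}
Suppose $\Gamma>0$, so that $|F_0|=k$. Let $\tau>0$ be the largest weight outside $F_0$, and let
$\bar w_j=\min\{w_j,\tau\}$. Then $\bar w(U)=k\tau+\Gamma$. We have
$pk\ge\kappa/(1+\eps)-1\ge(1-\eps)\kappa$. Since $p'\ge(1+3\eps)p$ and $\eps\le1/6$, it follows that
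\[
(1-\eps)p'k\ge(1-\eps)^2(1+3\eps)\kappa\ge\kappa,\qquad (1-\eps)p'\ge(1+\eps)p .
\]
In particular $\E\,\bar w(P')\ge\kappa\tau$. By \eqref{eq:chernoff}, except with probability
$e^{-\eps^2\kappa/2}$,
\[
\bar w(P')\ge(1-\eps)p'(k\tau+\Gamma)\ge\kappa\tau+(1+\eps)p\Gamma .
\]
Deleting $\kappa$ elements removes at most $\kappa\tau$ from $\bar w(P')$, and $w\ge\bar w$. Hence
$\tail_\kappa(w,P')\ge(1+\eps)p\Gamma$. \qed

\subsection{Proof of Theorem~\ref{thm:transfer}}\label{app:transfer}

The case $d<sB^2$ was settled in Section~\ref{sec:hard}, so assume $d\ge sB^2$.

\paragraph{Checking the parameters.}
From $\ln N<10^4(B+1)^7$ and $B\ge5$ we get $\ln\ln N\le14\ln B$. Since $\lfloor x\rfloor\ge x/2$ for
$x\ge1$,
\[
\rho=\frac g{8B}\ge\frac1{32}\min\Big\{1,\frac{\ln^2B}{\ln d}\Big\}\ge10^{-4}\gamma .
\]
Since $g/B\le1/2$ and $D\le\ln d/\ln B$, we have $(B/R)^D\le e^{2gD/B}\le B$. Thus
$B^{D-1}\le M\le B^D$, and the choice of $D$ gives
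\[
|X|\le\frac dB,\qquad \frac d{sB^3}<M\le\frac d{sB}.
\]
Consequently $B\le b\le sB^3=8000B^7$ and $d\ge Mb\ge d-|X|-M\ge(1-2/B)d$. As
$B\ge\max\{5,\ln d\}$, these give the stated bounds on $b$ and $Mb$. Finally, $D\le B$ and
$\ln d\le\ln Q\le B$ imply
\[
\ln(Q^5N_0)\le6B+8000B^7\ln2+B(2B+2000B^4)\le10^4B^7\le\ln N .
\]
So $N\ge Q^5N_0$, and the list of actions fits.

\paragraph{The comparator.}
Take a stage-$M$ set that uses $y_M$ in the last block. The path to leaf $M$ always takes the last
child, so every anchor in this set is discarded and never occurs. In each block $i$ the set equals
$y_i$. This proves (i).

\paragraph{An ideal run.}
Assign each query to the phase of the next round to be played. Define an \emph{ideal run} of the
learner by making two changes.
\begin{itemize}
\item In phase $i$, best responses are computed among stages $1,\dots,i$ only, with the same
tie-breaking.
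\item An action that the oracle has not yet returned is treated as having loss set $[d]$, both when it
is evaluated and when it is played.
\end{itemize}
Let $E_1$ be the event that, in the ideal run, some query $w$ of some phase $i$ has
$V_{j+1}(w)<V_j(w)$ for some $j\ge i$. Let $E_2$ be the event that the ideal run evaluates or plays
an action in $\iota([N_0])$ that has not yet been returned. Outside $E_1$, the earliest minimizer of
each query of phase $i$ lies in stages $1,\dots,i$. Outside $E_2$, the second change has no effect.
By induction on the steps of the learner, the real and ideal runs coincide outside $E_1\cup E_2$.

To bound $\Pr[E_1]$, fix $i\le j<M$ and $r\le Q$. Let $w$ be the $r$th best-response query of phase
$i$ in the ideal run, or $w=0$ if there is none. Let the paths to leaves $j$ and $j+1$ separate into
$\mu k$ and $\mu(k+1)$. Condition on the learner's coins, on $\iota$, on the tree up to leaf $j$, and
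on the states of phases $1,\dots,j$. This fixes $w$, $U_{\mu k}$ and $\cP_{\mu k}$. Each of the at
most $d^2$ members of $\cP_{\mu(k+1)}$ is still a uniformly random $\ell_{k+1}$-subset of
$U_{\mu k}$. Also $\eps^2\kappa/2\ge13B\ge13\ln Q$. By \eqref{eq:sizes} and Lemmas~\ref{lem:screen}
and~\ref{lem:stages},
\[
\Pr[V_{j+1}(w)<V_j(w)]\le d^2Q^{-13}.
\]
There are at most $Q^3$ triples $(i,j,r)$, so $\Pr[E_1]\le Q^{-8}$.

To bound $\Pr[E_2]$, condition on all randomness other than $\iota$. The ideal run reads $\iota$ only
at the at most $Q$ positions that the oracle returns. Given the values read so far, any other action
has a uniformly random unread position. The learner evaluates or plays at most $Q+T\le2Q$ actions, so
\[
\Pr[E_2]\le\frac{2QN_0}{N-Q}\le4Q^{-4}.
\]

\paragraph{Old actions lose on the anchors.}
Let $\nu$ be a left sibling of a node on the path to leaf $i$. Given the tree up to $\nu$, the support
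$S_i$ is a uniformly random $s$-subset of $U_\nu$, by symmetry. For $P\in\cP_\nu$, \eqref{eq:sizes}
gives $\E|P\cap S_i|\ge qs\ge4\kappa$. By \eqref{eq:chernoff},
\[
\Pr\big[|P\cap S_i|<3qs/4\big]\le e^{-\kappa/8}\le Q^{-13}.
\]
Let $E_3$ be the union of these events over the at most $d^4$ triples $(i,\nu,P)$. It depends only on
the tree, and $\Pr[E_3]\le Q^{-9}$.

If $j<i$, the path to leaf $j$ contains such a node $\nu$. So outside $E_3$, every stage-$j$ set
contains at least $3qs/4-\kappa\ge qs/2$ elements of $S_i$.

\paragraph{Concluding.}
Consider a round $t$ of phase $i$ in the ideal run. Let $r$ be the index of the next unused term of
$x^i$, and write $\beta(t)=\beta^i_r$. Condition on the entire tree, on $\iota$, on the learner's
coins and on $\theta^1,\dots,\theta^{t-1}$. This determines the action played, because stages
$1,\dots,i$ involve only $y_1,\dots,y_{i-1}$. It reveals nothing about $x^i$ beyond its first $r-1$
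terms.

If the action belongs to stage $i$, it loses with probability at least $\rho\beta(t)$. Otherwise it
belongs to an earlier stage or is treated as losing everywhere. Outside $E_3$ it then loses with
probability at least $(1-\rho)q/2\ge\rho\ge\rho\beta(t)$.

Round $t$ uses a term of $x^i$ with probability $\rho$, independently of the past. Therefore
$\E\sum_t\rho\beta(t)=\E\sum_i\sum_{r\le n_i}\beta^i_r$. The expected loss in the real run is at least
this quantity minus
\[
T\big(\Pr[E_1]+\Pr[E_2]+\Pr[E_3]\big)\le TQ^{-3}\le Q^{-2}\le\frac\rho{100},
\]
where we used $Q\ge d\ge8000B^6$ and $\rho\ge1/(8B)$. This proves (ii). \qed

\section{Omitted Proofs from Section~\ref{sec:auction}}\label{app:auction}

\begin{proof}[Proof of Corollary~\ref{cor:auction}]
Let $N$ be the least integer for which $(d,T,Q^3,N)$ is admissible. Put
$h_1=\lceil\log_2((d+1)N)\rceil$, $h_2=\lceil\log_2d\rceil$, $h=h_1+h_2$ and $m=2h$. Then
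$m=O(\ln^7Q)$. We turn a bidder making $Q$ queries into a learner that makes at most $Q^3$ queries and
has no larger regret, in any $0/1$ game with $N$ actions and $d$ states. Theorem~\ref{thm:regret}
then gives the result, since $\gamma\ge1/\ln d$ and $T\ge d\ln d$.

\paragraph{Naming the actions.}
Call the elements of $\{0,1\}^{h_1}$ \emph{names}, and let $K=(d+1)m^2\le2^{h_1}$. Given a linear
cost on names, order them by cost and break ties lexicographically. The first $K$ names are cut out
by a halfspace, since a small perturbation of the cost implements the tie-breaking. By the
Sauer--Shelah lemma there are at most $2^{(h_1+1)^2}$ such sets.

Color the names independently and uniformly with $0,1,\dots,d$. The probability that one of these
sets misses a color is at most $2^{(h_1+1)^2}(d+1)e^{-m^2}<1$. Fix a coloring for which none does,
and relabel the colors so that class $0$ is the largest. It has at least $N$ names. Associate an
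action $a(\alpha)$ with each name $\alpha$ as follows. On class $0$, use a fixed surjection onto
$[N]$. On class $\theta\ge1$, use $\BR(e_\theta)$, the best response to state $\theta$ alone. This
takes $d$ queries.

\paragraph{The valuation.}
Arrange the items in $h_1$ name pairs and $h_2$ state pairs, and give the states distinct codes in
$\{0,1\}^{h_2}$. A set with one item from each pair spells a string. If $S$ spells a name $\alpha$
followed by the code of a state $\theta$, let $\psi(S)=u(a(\alpha),\theta)$. For all other sets let
$\psi(S)=0$. Define
\[
v(S)=2m|S|-|S|^2+\psi(S).
\]
The part depending on $|S|$ has increments at least $1$ and second differences $-2$, while
$0\le\psi\le1$. So $v$ is monotone and submodular, with $v(\emptyset)=0$ and maximum $m^2$.

\paragraph{The thresholds.}
The threshold vector of state $\theta$ equals $m$ on all name items and on the state items that spell
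$\theta$. It equals $m+2$ on the other state items. Winning a set $S$ with $k$ items of the latter
kind gives utility
\[
h^2-(|S|-h)^2+\psi(S)-2k .
\]
The name items won depend only on the bid. If they spell a name $\alpha$, the utility is at most
$h^2+u(a(\alpha),\theta)$, and the learner plays $a(\alpha)$. Otherwise the utility is at most $h^2$,
and the learner plays any action. In both cases the learner's feedback determines the bidder's.

Conversely, bid $m+1$ on the items spelling $\alpha$ and on all state items, and $0$ elsewhere. This
gives utility exactly $h^2+u(a(\alpha),\theta)$ in every state. Hence the learner's regret is at most
the bidder's.

\paragraph{Answering queries.}
By the last two paragraphs, an optimal-bidding query over the $d$ threshold vectors takes one
best-response query. A value query takes at most one evaluation query. For an XOS query, submodularity
allows us to return the marginal values along an ordering of the items that lists $S$ first. This
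takes at most $m$ evaluation queries.

For a demand query, evaluate the actions of the $K$ cheapest names under the given prices. Suppose a
set spells a state $\theta$ and some other name. Replace that name by one of color $\theta$ among the
$K$ cheapest. The price does not rise, and the value does not fall, because $\BR(e_\theta)$ maximizes
$u(\cdot,\theta)$. So a demanded set can be found among the sets whose values are now known.

In total the learner makes at most $d+QK\le Q^3$ queries when $d$ is sufficiently large.
\end{proof}

\end{document}
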